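# On the cross-validated bandwidth of the relative error regression estimator for censored time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimator of the relative error regression function for censored, α-mixing data is fitted with a relative loss, but its bandwidth has been chosen by least squares cross-validation. We determine what this procedure selects. Uniformly over all positive bandwidths, the criterion approaches a constant plus two explicit profiles, one of which comes from a Poisson process. Their signs decide, apart from ties, whether the estimator is consistent. In a linear example a censoring rate of 10% destroys consistency, and multiplicative outliers destroy it without any censoring. In the regular consistent case the selected bandwidth has order $n^{-1/(d+2)}$, which costs a power of $n$ in risk. In dimension one the rescaled bandwidth has in general a random limit, created by the boundary of the design. Cross-validation with the relative loss is asymptotically optimal over all bandwidths.

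## 1 Introduction

Suppose that a positive lifetime $T$ is to be predicted from a covariate $X\in\mathbb R^d$. The predictor with the smallest mean squared relative error is the relative error regression (RER) function of Park and Stefanski (1998),
$$m(x)=\frac{\mathbb E[T^{-1}\mid X=x]}{\mathbb E[T^{-2}\mid X=x]}.$$
Jones et al. (2008) studied kernel estimators of $m$. Bouhadjera and Ould Saïd (2019) treated right-censored, strongly mixing data and obtained a uniform almost sure rate. They proved asymptotic normality in 2021.

These theorems concern deterministic bandwidths. The estimator actually computed by Bouhadjera and Ould Saïd (2019, Sect. 3.2) uses the bandwidth minimizing $\sum_i(Y_i-\widehat m_{-i,h}(X_i))^2$, where the $Y_i$ are the observed, possibly censored, times. The estimator aims at $m$, whereas this criterion rewards closeness to $\mathbb E[Y\mid X]$. We ask which bandwidth is selected, and whether the resulting estimator is consistent.

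The usual theory does not answer this question. Cross-validation is known to be asymptotically optimal for mean regression, over a prescribed range of bandwidths: see Härdle and Marron (1985) for independent data, and Härdle and Vieu (1992) and Xia and Li (2002) for mixing data. Stone (1984) needed no such range in density estimation. Leung (2005) showed that the choice of a robust validation loss is asymptotically immaterial. In all these works the estimator and the criterion have the same target. The failures found by Chu and Marron (1991) and Hart (1991) are caused by correlated errors, whereas ours occur for independent data too.

That a score should match the functional being predicted is a known principle (Gneiting, 2011). It does not say what happens when all the competing predictors estimate the same functional. We find that the criterion then responds linearly to two biases: the smoothing bias, of order $h^2$, and the bias of a ratio, of order $1/(nh^d)$. Such terms are familiar from semiparametric averages (Ichimura and Linton, 2005; Cattaneo and Jansson, 2018). Here either can have the wrong sign and push the minimizer out of the range of consistent bandwidths. The criterion must therefore be controlled at every scale, down to that of nearest neighbours. To our knowledge this has not been done for a mismatched criterion, even with complete independent data.

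Section 2 describes the model, and Section 3 contains the hypotheses and theorems. Section 4 exhibits each regime by exact computation. The proofs are in Section 5.

## 2 Presentation of the model

Let $(X_i,T_i,C_i)$ be a strictly stationary sequence, where the censoring time $C_i\ge0$ has distribution function $G=1-\bar G$. We observe $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbf 1_{\{T_i\le C_i\}}$ for $i\le n$. The covariate has a density $f$ on $\mathcal C=[0,1]^d$. Put
$$r(x)=f(x)\,\mathbb E[T^{-2}\mid X=x],\qquad g(x)=\mathbb E[Y\mid X=x].$$
With $\bar G_n$ the Kaplan–Meier estimator of $\bar G$, define
$$W_i=\frac{\delta_iY_i^{-2}}{\bar G(Y_i)},\qquad \widehat W_i=\frac{\delta_iY_i^{-2}}{\bar G_n(Y_i-)},\qquad 
\widehat m_h(x)=\frac{\sum_j\widehat W_jY_jK_h(x-X_j)}{\sum_j\widehat W_jK_h(x-X_j)}.$$
Here $K_h=h^{-d}K(\cdot/h)$ and $K$ is the standard Gaussian density, the kernel used by Bouhadjera and Ould Saïd. Omitting the term $j=i$ gives $\widehat m_{-i,h}$. We write $\varphi$ and $\Phi$ for the univariate standard normal density and distribution function.

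We compare the criteria
$$CV(h)=\frac1n\sum_i\big(Y_i-\widehat m_{-i,h}(X_i)\big)^2,\qquad 
RCV(h)=\frac1n\sum_i\widehat W_i\big(Y_i-\widehat m_{-i,h}(X_i)\big)^2 .$$
They are defined once two observations are uncensored, and they extend continuously to $h\in[0,\infty]$. Let $\hat h$ and $\hat h_*$ be measurable minimizers of $CV$ and $RCV$ over $[0,\infty]$. Performance is measured by the excess mean squared relative error on a new observation,
$$\mathcal E(h)=\int_{\mathcal C}(\widehat m_h-m)^2r .$$

Two limits describe the estimator. For fixed $h$ it approaches
$$m_h(x)=\frac1{r_h(x)}\int_{\mathcal C}K_h(u-x)m(u)r(u)\,du,\qquad r_h(x)=\int_{\mathcal C}K_h(u-x)r(u)\,du,$$
with $m_0=m$ and $m_\infty=\int mr/\int r$.

For fixed $t=nh^d$ it remains random. Let $\Pi_x=\{(U_k,Y_k',W_k')\}$ be a Poisson process on $\mathbb R^d$ of constant intensity $f(x)$, with independent marks distributed as $(Y,W)$ given $X=x$. Set
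$$\mu_x(t)=\frac{\sum_kW_k'Y_k'K(U_k/t^{1/d})}{\sum_kW_k'K(U_k/t^{1/d})}.$$
Let $\mu_x(0)$ be the response at the nearest point with $W_k'>0$, and let $\mu_x(\infty)=m(x)$. The *profiles* are
$$\mathcal A(h)=\int_{\mathcal C}\big[(g-m_h)^2-(g-m)^2\big]f,\qquad 
\mathcal V(t)=\int_{\mathcal C}\big[\mathbb E(g-\mu_x(t))^2-(g-m)^2\big]f\,dx,$$
$$\mathcal A_*(h)=\int_{\mathcal C}(m_h-m)^2r,\qquad \mathcal V_*(t)=\int_{\mathcal C}\mathbb E(\mu_x(t)-m)^2r\,dx .$$

## 3 Hypotheses and main results

Let $\alpha(k)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $j$, all events $E$ determined by the observations up to time $j$, and all events $E'$ determined by those from time $j+k$ on. The following hypotheses are assumed throughout.

- **M1.** $\alpha(k)=O(k^{-\nu})$ for some $\nu\ge2$.
- **C1.** $C$ is independent of $(X,T)$, $G$ is continuous, $0<a\le T\le\tau$ and $\bar G(\tau)>0$.
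- **C2.** There is $\tau'\le\tau$ such that $\mathbb P(T\ge\tau')>0$ and $G(\tau')=G(\tau)$.
- **D1.** On $\mathcal C$, the functions $f,g,r$ are $C^1$, $f$ is positive, and $m$ is $C^2$ and not constant.
- **D2.** The law of $T$ given $X=x$ is weakly continuous in $x$, and is non-degenerate for some $x$.
- **D3.** The pairs $(X_i,X_j)$, $i\ne j$, have uniformly bounded densities.

### 3.1 Some comments on the hypotheses

C1 and D3 correspond to conditions of Bouhadjera and Ould Saïd (2019), who take $\nu>3$. Hypothesis C2 makes all the Kaplan–Meier weights root-$n$ consistent. It holds without censoring, when censoring stops before the largest lifetimes, and for a restricted lifetime with an atom at $\tau$. The range of bandwidths is unrestricted, and the boundary of $\mathcal C$ is not trimmed from the criteria.

### 3.2 Bandwidth selection

Write $\mathbb E_x$ for expectation given $X=x$ and $\partial_{\mathbf n}$ for the outward normal derivative. Define
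$$\sigma^2(x)=\frac{\mathbb E_x[W^2(Y-m(x))^2]}{(\mathbb E_xW)^2},\qquad 
\beta(x)=\frac{\mathbb E_x[W^2(Y-m(x))]}{(\mathbb E_xW)^2},\qquad 
\mathcal Lm=\frac{\operatorname{div}(r^2\nabla m)}{r^2}.$$
With $c_d=\int K^2=(4\pi)^{-d/2}$, put
$$A=-\int_{\mathcal C}(g-m)f\,\mathcal Lm+2\log2\int_{\partial\mathcal C}(g-m)f\,\partial_{\mathbf n}m,$$
$$V=c_d\int_{\mathcal C}\big[\sigma^2+2(g-m)\beta\big],\qquad V_*=c_d\int_{\mathcal C}\frac{\sigma^2r}{f}>0 .$$

**Theorem 1.** *Uniformly in $h\in[0,\infty]$,*
$$\begin{aligned}
CV(h)&=\mathbb E(Y-m(X))^2+\mathcal A(h)+\mathcal V(nh^d)+o_P(1),\\
RCV(h)&=\mathbb E[W(Y-m(X))^2]+\mathcal A_*(h)+\mathcal V_*(nh^d)+o_P(1),\\
\mathcal E(h)&=\mathcal A_*(h)+\mathcal V_*(nh^d)+o_P(1).
\end{aligned}\tag{3.1}$$
*Moreover $\mathcal A(h)/h^2\to A$ as $h\to0$, and $t\mathcal V(t)\to V$ as $t\to\infty$.*

*(i) If $\mathcal A$ or $\mathcal V$ takes a negative value, in particular if $A<0$ or $V<0$, then $\mathbb P(\mathcal E(\hat h)>c)\to1$ for some $c>0$.*

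*(ii) We have $\mathcal E(\hat h)\to0$ in probability if*
$$\mathcal A>0\ \text{ on }(0,\infty]\qquad\text{and}\qquad\mathcal V>0\ \text{ on }[0,\infty).\tag{P}$$

*(iii) If $\min\mathcal A<\min\mathcal V$, then $\hat h$ approaches $\operatorname{argmin}\mathcal A\subset(0,\infty]$ in probability. If $\min\mathcal V<\min\mathcal A$, then $n\hat h^d$ approaches $\operatorname{argmin}\mathcal V\subset[0,\infty)$ in probability.*

In case (i) uniform consistency fails as well. Part (iii) describes the two ways of failing: the window does not shrink, or it contains a bounded number of observations.

**Theorem 2.** *Suppose that $\nu\ge6$, that (P) holds and that $A,V>0$. Then $n\hat h^d\,\mathcal E(\hat h)\to V_*$ in probability. If $d\ge2$,*
$$n^{1/(d+2)}\hat h\ \xrightarrow{P}\ \Big(\frac{dV}{2A}\Big)^{1/(d+2)} .$$
*If $d=1$,*
$$n^{1/3}\hat h\ \Longrightarrow\ \operatorname*{argmin}_{s>0}\Big\{As^2+\frac Vs+\omega\int_0^\infty\psi(u/s)\,d\mathbb B(u)\Big\},$$
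*where $\mathbb B$ is a standard Brownian motion and*
$$\psi(u)=\int_0^\infty\frac{\varphi(u-u')}{\Phi(u')}\,du'-1,\qquad \omega^2=4\sum_{x\in\{0,1\}}f(x)\,(g-m)^2(x)\,\sigma^2(x).$$
*The minimizer is almost surely unique, and its law has no atoms when $\omega>0$.*

Let $\kappa=4$ if $\partial_{\mathbf n}m$ vanishes on all faces of $\mathcal C$, and let $\kappa=3$ otherwise.

**Theorem 3.** *Suppose that $\nu\ge6$. Then $\inf_h\mathcal E(h)$ has exact order $n^{-\kappa/(d+\kappa)}$ in probability, and*
$$\mathcal E(\hat h_*)\big/\inf_h\mathcal E(h)\xrightarrow{P}1 .$$
*In contrast, whenever $A\ne0$,*
$$n^{-2/(d+2)}\big/\mathcal E(\hat h)=O_P(1).$$

Thus, unless $A=0$, least squares cross-validation loses a factor of order at least $n^{d/((d+2)(d+3))}$.

**Remark 1.** One might replace $Y_i$ in $CV$ by the synthetic response $\delta_iY_i/\bar G_n(Y_i-)$, as Bouhadjera and Ould Saïd (2020) do for a local linear estimator. The proofs cover this criterion for $\widehat m_h$. The theorems hold with $g(x)=\mathbb E_xT$, including in D1, and with a different additive constant in (3.1). Correcting for censoring alone therefore does not remove the problem.

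## 4 Study of examples

The profiles depend only on the law of one observation. Each conclusion below therefore holds for every dependence structure satisfying M1 and D3. Throughout, $\xi$ is a noise variable independent of $X$, and $c=\mathbb E\xi^{-1}/\mathbb E\xi^{-2}$.

### 4.1 Effect of the censoring percentage

Let $X$ be uniform on $[0,1]$, let $\xi$ be uniform on $[1,1+b]$ with $0<b\le1$, and let $T=(1+X)\xi$. Let $C$ be uniform on $[0,1]$ with probability $p<1$, and uniform on $[5,6]$ otherwise. The censoring rate is $p$.

Here $m=c(1+x)$ and $\mathcal Lm=-4c/(1+x)$. Also $g-m=k(1+x)+p/2$, where $k=(1-p)\mathbb E\xi-c$. Hence
$$A=2c\big[(2+\log2)k+p\log2\big].\tag{4.1}$$
For $b=1$ we have $c=2\log2$, and $A<0$ exactly when
$$p>\frac{(2+\log2)(3-4\log2)}{6+\log2}=0.0915\ldots$$
Above this rate the cross-validated estimator is inconsistent.

### 4.2 Effect of outliers

Suppose there is no censoring and $T=l(X)\xi$, where $l$ is positive, $C^2$ and not constant. The dimension and design are arbitrary. Let $\xi=\lambda>1$ with probability $p\in(0,1)$, and $\xi=1$ with probability $q=1-p$.

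With $u=(\lambda-1)/(q\lambda^2+p)$, we have $c=1+pu$ and $\mathbb E\xi-c=pqu(\lambda^2-1)$. The variable $\xi^{-2}(\xi-c)$ equals $-pu$ at $\xi=1$ and $qu$ at $\xi=\lambda$. It follows that
$$V=\frac{c_d\,pqu^2}{(\mathbb E\xi^{-2})^2}\Big[1-2pq\Big(\lambda-\frac1\lambda\Big)^2\Big]\int_{\mathcal C}l^2 .$$
The estimator is therefore inconsistent whenever $2pq(\lambda-1/\lambda)^2>1$.

Bouhadjera and Ould Saïd (2019) multiply 20 of 300 values by factors of 10 or more. For $p=1/15$, our condition holds for all $\lambda\ge3.2$. At $\lambda=10$ the outliers move the target $m=cl$ by less than 1%, yet they destroy consistency through the bandwidth.

### 4.3 Small noise

Theorem 2 applies to the model of Section 4.1 when $p=0$, $b$ is small and $\nu\ge6$. To check this, note that $0<\mathbb E\xi-c\le b$ and
$$\mathcal A(h)=c^2I(h)+c(\mathbb E\xi-c)J(h),$$
where $I=\int(m_h-m)^2/c^2$ and $J=-2\int m(m_h-m)/c^2$ do not depend on $b$. By (4.1), $J>0$ near zero. Also $I$ is continuous and positive on $(0,\infty]$. Hence $A>0$, and $\mathcal A>0$ on $(0,\infty]$ for small $b$.

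For $\mathcal V$, condition on the Poisson locations, and let $\Sigma$ be the sum of the squared normalized kernel weights. We can write $e=\mu_x(t)-m(x)=S/(1+D)$, where $S$ and $D$ are conditionally centred weighted sums and $1/4\le1+D\le4$. Conditionally, $\mathbb ES^2\asymp b^2\Sigma$ and $\mathbb ED^2=O(b^2\Sigma)$. Thus $\mathbb Ee^2\asymp b^2\Sigma$ and $|\mathbb Ee|=|\mathbb E(eD)|=O(b^2\Sigma)$. Since $g-m=O(b)$, we get $\mathcal V(t)\ge\frac12\int\mathbb Ee^2dx$ for all $t$ when $b$ is small. This gives (P) and $V>0$.

Here $\omega>0$, so the limit of $n^{1/3}\hat h$ is random.

### 4.4 Discussion

The failures above come from the selection rule. Weighting its terms by $\widehat W_i$, which the estimator already uses, removes them.

Our results hold in probability and for the Gaussian kernel. They do not decide consistency when both profiles are nonnegative and (P) fails, or optimality when $A=0$. They also do not cover Gaussian responses, for which $\mathbb E[T^{-2}\mid X]$ is infinite.

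## 5 Technical lemmas and proofs

Write $Z_i=(X_i,Y_i,W_i)$, $z=(x,y,w)$ and $N=nh^d$. Let $P$ be the law of $Z_1$, $P_n$ the empirical measure, and $\bar P_n=P_n-P$. These measures integrate the variable $z$ only, even when the integrand is random. Constants in $\lesssim$ do not depend on $n$ or $h$.

By C1, $W$ takes values in $\{0\}\cup[\tau^{-2},a^{-2}/\bar G(\tau)]$, all estimators take values in $[a,\tau]$, and
$$f(x)\,\mathbb E_xW=r(x),\qquad \mathbb E_x[W(Y-m(x))]=0 .$$

The criteria are treated together. Put $L(z,\mu)=v(y^\circ-\mu)^2$, where $(v,y^\circ)$ is $(1,y)$ for $CV$, $(1,wy^3)$ for Remark 1, and $(w,y)$ for $RCV$. Let $\widehat L_i$ be $L(Z_i,\cdot)$ with $\widehat W_i$ in place of $W_i$. The criterion is then
$$Q_n(h)=\frac1n\sum_i\widehat L_i\big(\widehat m_{-i,h}(X_i)\big).$$
A tilde indicates that the true weights $W_i$ are used everywhere.

A dot denotes $h\,\partial/\partial h$. A family $b=b_h(z)$, $0<h\le1$, is *regular* if $|b|+|\dot b|\lesssim1$. For a random function $F$ we write $F\prec\rho$ if
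$$\mathbb E\sup_{\bar h/2\le h\le\bar h}|F(h)|\lesssim\rho(\bar h)\qquad(n^{-1/d}\le\bar h\le1).$$
The supremum is at most $|F(\bar h)|+\int_{\bar h/2}^{\bar h}|\dot F|\,dh/h$. It thus suffices to bound $\mathbb E|F|+\mathbb E|\dot F|$ at each $h$.

Given $t_n\to\infty$ and $\eta_n\to0$, let $H_n=\{h\le\eta_n:N\ge t_n\}$. If $\rho$ is $1$, $1/N$ or $h^k+1/N$, summation over dyadic intervals gives
$$F\prec(N^{-1/2}+h^{1/3})\rho\quad\Longrightarrow\quad\mathbb E\sup_{H_n}|F|/\rho\lesssim t_n^{-1/2}+\eta_n^{1/3}\to0.\tag{5.1}$$

We use the following inequality (Dehling and Philipp, 1982, Lemma 2.2). If $U,U'$ are bounded variables in a separable Hilbert space, determined by observations at least $k$ steps apart, then, with an absolute constant,
$$|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\lesssim\alpha(k)\|U\|_\infty\|U'\|_\infty.\tag{5.2}$$

**Lemma 1.** *Write $\widehat W_i=W_i(1+\epsilon_i)$, with $\epsilon_i=0$ if $\delta_i=0$. Then $\varepsilon:=\max_i|\epsilon_i|=O_P(n^{-1/2})$.*

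*Proof.* The empirical process of a stationary real sequence with continuous marginal converges weakly in the supremum norm when $\alpha(k)=O(k^{-\nu})$, $\nu>1$ (Rio, 2000, Theorem 7.2). Atoms are handled by the randomized probability transform. So the empirical versions of $\mathbb P(Y\ge t)$ and $\mathbb P(Y\le t,\delta=0)$ have uniform error $O_P(n^{-1/2})$.

On $[0,\tau']$ the first function is bounded below. Integration by parts then gives the same error for the empirical cumulative hazard of $C$. The product integral is Lipschitz in the supremum norm on sets of uniformly bounded variation (Gill and Johansen, 1990), so $\sup_{[0,\tau']}|\bar G_n-\bar G|=O_P(n^{-1/2})$. By C2, almost surely no observation is censored at or after $\tau'$, and $\bar G$ is constant on $[\tau',\tau]$. ∎

We work on the event $\varepsilon\le1/2$. Replacing $\widehat W_i$ by $W_i$ changes every estimator and criterion by $O(\varepsilon)$, uniformly in $h$.

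**Lemma 2.** *Let $|\chi(z)|\le\theta(x)\le1$ and $\int_{\mathcal C}\theta\le p\le1$. Then*
$$\sum_{k\ge1}|\operatorname{Cov}(\chi(Z_1),\chi(Z_{1+k}))|\lesssim p^{2-2/\nu},\qquad\|\bar P_n\chi\|_2\lesssim\sqrt{p/n}.$$
*If $\nu\ge6$ and $np\gtrsim1$, then also $\|\bar P_n\chi\|_4\lesssim\sqrt{p/n}$.*

*Proof.* We follow Masry (1986) and Doukhan and Portal (1983). Put $\chi_i=\chi(Z_i)-P\chi$. Then $\mathbb E|\chi_i|\lesssim p$, and D3 gives $\mathbb E|\chi_i\chi_j|\lesssim p^2$ for $i\ne j$. The covariance at lag $k$ is $O(\min(p^2,k^{-\nu}))$, which proves the first two bounds.

For the fourth moment, order the four indices and split the product at their largest gap $k$. There are $O(nk^2)$ quadruples for each $k\ge1$, and the covariance of the two factors is $O(\min(p^2,k^{-6}))$. The product of their expectations vanishes unless the split is in the middle, and these products sum to $O(n^2p^2)$. Hence
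$$\mathbb E\Big(\sum_i\chi_i\Big)^4\lesssim n^2p^2+np+n\sum_{k\ge1}k^2\min(p^2,k^{-6})\lesssim n^2p^2+np.\qquad∎$$

Put $\Upsilon_u(x)=h^{-d}e^{-|x-u|/h}$ for $u\in\mathbb R^d$.

**Lemma 3.** *Let $\nu\ge6$. Suppose that $\Psi_u(z)$, $\Psi'_u(z)$ and their dots are $O(\Upsilon_u(x))$. Then*
$$\int\bar P_n\Psi_u\,\bar P_n\Psi'_u\,du-\frac1n\int P(\Psi_u\Psi'_u)\,du\ \prec\ \frac{h^{d/3}}N .$$

*Proof.* The dot of this expression is a sum of two expressions of the same form, so we may fix $h$. Set
$$H(z,z')=h^d\int(\Psi_u(z)-P\Psi_u)(\Psi'_u(z')-P\Psi'_u)\,du .$$
This is an inner product of centred, uniformly bounded elements of $L^2(\mathbb R^d)$, and $|H(z,z')|\lesssim e^{-|x-x'|/(2h)}+h^d$. The first integral in the lemma equals $(nN)^{-1}\sum_{i,j}H(Z_i,Z_j)$.

By Lemma 2, the diagonal terms give $n^{-1}\int P(\Psi_u\Psi'_u)\,du$ with an $L^2$ error $O((h^d+n^{-1/2})/N)$. This is small enough, since $n^{-1/2}\lesssim h^{d/2}$.

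For the remaining terms we count as in Yoshihara (1976). Consider $\mathbb E[H(Z_i,Z_j)H(Z_{i'},Z_{j'})]$ with $i\ne j$ and $i'\ne j'$. It is $O(h^d)$ by D3. Order the four indices, and let $k$ be the larger of the first and last gaps. If $k\ge1$, separating the corresponding extreme index in (5.2) gives the bound $O(\alpha(k))$. There are $O(n^2(k+1))$ quadruples for each $k$. Therefore
$$\mathbb E\Big(\sum_{i\ne j}H(Z_i,Z_j)\Big)^2\lesssim n^2\sum_{k\ge1}k\min(h^d,k^{-6})\lesssim n^2h^{2d/3}.\qquad∎$$

For a regular family $b$, let $\zeta_b(x)=\bar P_n[b(Z)K_h(x-X)]$.

**Lemma 4.** *Let $b,b',c$ be regular. Then $(P_n+P)|\zeta_b|\prec N^{-1/2}$. If $\nu\ge6$, then*
$$(P_n+P)|\zeta_b|^3\prec N^{-3/2},\qquad\bar P_n(c\,\zeta_b\zeta_{b'})\prec N^{-3/2},\qquad\bar P_n(c\,\zeta_b)-\frac{K(0)}NP(cb)\prec\frac{h^{d/3}}N .$$

*Proof.* Let $J=K_{h/\sqrt2}$. Then $K_h=J*J$ and $\zeta_b=J*\xi_b$, where $\xi_b(u)=\bar P_n[b(Z)J(u-X)]$. The last assertion is Lemma 3 with $\Psi_u=cJ(x-u)$ and $\Psi'_u=bJ(x-u)$.

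Take $q=2$, or $q=4$ if $\nu\ge6$. By Lemma 2, $\|\bar P_n\chi\|_q\lesssim N^{-1/2}$ whenever $|\chi|\lesssim\Upsilon_u$. This applies to $\xi_b(u)$, and it shows that $\|P_n\Upsilon_u\|_q\lesssim1$.

The function $\varpi(u)=e^{-\operatorname{dist}(u,\mathcal C)/h}$ has bounded integral. For $x\in\mathcal C$, Gaussian decay gives
$$J(x-u)\lesssim\varpi(u)\Upsilon_u(x),\qquad J(x-u)J(x-u')\lesssim\varpi(u)\Upsilon_u(u')\Upsilon_u(x).$$
Now apply Hölder's inequality to the relations
$$(P_n+P)|\zeta_b|^k\lesssim\int\varpi(u)\,[(P_n+P)\Upsilon_u]\,|\xi_b(u)|^k\,du\qquad(k=1,3),$$
$$\bar P_n(c\,\zeta_b\zeta_{b'})=\iint\bar P_n[cJ(X-u)J(X-u')]\,\xi_b(u)\,\xi_{b'}(u')\,du\,du',$$
the first of which follows from Jensen's inequality. This proves the bounds at fixed $h$.

The dots obey the same bounds. Indeed $|\dot J|$ and $\dot\xi_b$ satisfy the estimates used for $J$ and $\xi_b$, and the dot of $|\zeta_b|^k$ is at most $k(|\zeta_b|^k+|\dot\zeta_b|^k)$ in absolute value. ∎

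Let $\theta_h(x)=e^{-\operatorname{dist}(x,\partial\mathcal C)/h}$. Then $\int_{\mathcal C}\theta_h\lesssim h$ and $\theta_h(u)\le\theta_h(x)e^{|u-x|/h}$. Put $B_h=h^2+h\theta_h$ if $\kappa=3$, and $B_h=h^2$ if $\kappa=4$.

We shall also use an elementary expansion. If $e$ is bounded, $e(1+D)=S$ and $|S|+|D|\lesssim\Delta$, then $e=S-eD=S-SD+eD^2$, so
$$e=O(\Delta),\qquad e=S-SD+O(\Delta^3),\qquad e^2=S^2+O(\Delta^3).\tag{5.3}$$
No lower bound on $1+D$ is needed.

**Lemma 5.** *The four profiles are continuous on $[0,\infty]$, with $\mathcal A_*>0$ on $(0,\infty]$ and $\mathcal V_*>0$ on $[0,\infty)$. For $h\le1$ we have $|m_h-m|+|\dot m_h|\lesssim B_h$. As $h\to0$ and $t\to\infty$,*
$$\mathcal A(h)/h^2\to A,\qquad\mathcal A_*(h)\asymp h^\kappa,\qquad t\mathcal V(t)\to V,\qquad t\mathcal V_*(t)\to V_* .$$

*Proof.* The family $1/r_h$ is regular. Taylor's formula gives
$$r_h(m_h-m)=r\sum_{j=1}^d d_{h,j}\,\partial_jm+h^2b_h,\tag{5.4}$$
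where $b_h$ is regular and tends to $\frac12r\mathcal Lm$ in the interior of $\mathcal C$. Here $d_{h,j}(x)=\int_{\mathcal C}(u_j-x_j)K_h(u-x)\,du$, that is,
$$d_{h,j}(x)=h\Big[\varphi\Big(\frac{x_j}h\Big)-\varphi\Big(\frac{1-x_j}h\Big)\Big]\prod_{l\ne j}\Big[\Phi\Big(\frac{1-x_l}h\Big)-\Phi\Big(-\frac{x_l}h\Big)\Big].$$
This function and its dot are $O(he^{-\min(x_j,1-x_j)/h})$. When $\kappa=4$ we also have $|\partial_jm|\lesssim\min(x_j,1-x_j)$. The bound by $B_h$ follows, and with it $\mathcal A_*(h)\lesssim h^\kappa$.

At interior points, $(m_h-m)/h^2\to\frac12\mathcal Lm$. At distance $hs$ from an interior point of a face,
$$(m_h-m)/h\to-\partial_{\mathbf n}m\;\varphi(s)/\Phi(s).$$
Fatou's lemma gives $\mathcal A_*(h)\gtrsim h^\kappa$. For $\kappa=4$ this uses $\mathcal Lm\not\equiv0$: otherwise integration by parts would give $\int r^2|\nabla m|^2=0$.

Next, $\mathcal A(h)=-2\int(g-m)f(m_h-m)+O(h^3)$. Insert (5.4), and in each boundary term rescale the normal coordinate by $h$. Dominated convergence and $\int_0^\infty\varphi/\Phi=\log2$ yield $\mathcal A(h)/h^2\to A$.

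For the Poisson profiles take $\lambda=t^{1/d}$, $e=\mu_x(t)-m(x)$ and
$$S=\frac1{r(x)}\sum_kW_k'(Y_k'-m(x))K_\lambda(U_k),\qquad D=\frac1{r(x)}\sum_kW_k'K_\lambda(U_k)-1 .$$
By Campbell's formula, $S$ and $D$ are centred, their fourth moments are $O(t^{-2})$ for $t\ge1$, and
$$\mathbb ES^2=\frac{c_d\,\sigma^2(x)}{tf(x)},\qquad\mathbb E(SD)=\frac{c_d\,\beta(x)}{tf(x)} .$$
The limits of $t\mathcal V$ and $t\mathcal V_*$ now follow from (5.3). Continuity at the remaining points follows from bounded convergence.

Finally, for $h>0$ we have $m_h<m$ at a maximum point of $m$, so $\mathcal A_*(h)>0$. By D2, $\sigma^2>0$ on a nonempty open set. There $S$ has positive variance, and the nearest uncensored response is not almost surely $m(x)$. Hence $\mathcal V_*>0$ on $[0,\infty)$. ∎

For the next lemma, put $R_h(z)=v(y^\circ-m_h(x))$, $\gamma_h(x)=f(x)\,\mathbb E_xR_h$ and $k_h=K_h*\mathbf 1_{\mathcal C}$. Define
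$$\ell_h(z)=w\int_{\mathcal C}K_h(u-x)\frac{\gamma_h(u)(y-m_h(u))}{r_h(u)}\,du,\qquad\ell_0(z)=\frac{w\,\gamma_0(x)(y-m(x))}{r(x)},$$
$$\psi_h(x)=\int_{\mathcal C}\frac{K_h(u-x)}{k_h(u)}\,du-1 .$$
Note that $P\ell_h=0$ and $\mathbb E_x\ell_0=0$.

**Lemma 6.** *The expansions (3.1) hold uniformly on $H_n$. If $\nu\ge6$, there are random variables $\Xi_n,\Xi_n^*$, not depending on $h$, such that uniformly on $H_n$*
$$CV(h)=\Xi_n+Ah^2+V/N+\Gamma_n(h)+o_P(h^2+1/N),\tag{5.5}$$
$$RCV(h)=\Xi_n^*+\rho_n(h)(1+o_P(1)),\qquad\mathcal E(h)=\rho_n(h)(1+o_P(1)).\tag{5.6}$$
*Here $\rho_n(h)=\mathcal A_*(h)+V_*/N$, and $\Gamma_n(h)=-2P_n(\ell_0\psi_h)$ satisfies $\Gamma_n\prec\sqrt{h/n}$.*

*Proof.* **Step 1: first order.** Define the functions
$$S=\frac{\zeta_{wy}-m_h\zeta_w}{r_h},\qquad D=\frac{\zeta_w}{r_h},\qquad\Delta=|S|+|D|+N^{-1/2}.$$
Then $e=\widetilde m_h-m_h$ satisfies $e(1+D)=S$.

Abbreviate $\widetilde m_i=\widetilde m_{-i,h}(X_i)$ and $\widehat m_i=\widehat m_{-i,h}(X_i)$. The error $e_i=\widetilde m_i-m_h(X_i)$ satisfies $e_i(1+D_i)=S_i$, where
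$$S_i=S(X_i)-\frac{K(0)W_i(Y_i-m_h(X_i))}{Nr_h(X_i)},\qquad D_i=D(X_i)-\frac{K(0)W_i}{Nr_h(X_i)}.$$
By (5.3) and Lemma 5,
$$|\widehat m_i-m(X_i)|\lesssim\varepsilon+(\Delta+B_h)(X_i),\qquad|\widehat m_h-m|\lesssim\varepsilon+\Delta+B_h.\tag{5.7}$$
Lemma 4, (5.1) and the ergodic theorem show that $Q_n(h)\to PL(\cdot,m)$ and $\mathcal E(h)\to0$, uniformly on $H_n$ in probability. The profiles tend to zero there, so the first assertion holds.

**Step 2: known weights.** From now on $\nu\ge6$. Put $c_h=R_hw(y-m_h)/r_h$. Expanding the loss and using (5.3) gives
$$\widetilde Q_n=P_nL(\cdot,m_h)-2P_n(R_hS)+\frac{2K(0)}NP_nc_h+P_n(vS^2+2R_hSD)+O(P_n\Delta^3).$$
We have $P(R_hS)=P_n\ell_h$. By Lemmas 2 and 4 and (5.1), each of
$$\bar P_n(R_hS)-\frac{K(0)}NP_nc_h,\qquad\bar P_n(vS^2+2R_hSD),\qquad P_n\Delta^3$$
is $o_P(1/N)$ uniformly on $H_n$. By Lemma 3, up to the same error, $P(vS^2+2R_hSD)$ equals
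$$\frac1n\int_{\mathcal C}\frac{\mathbb E\Big[K_h^2(u-X)W^2\big\{f(u)(\mathbb E_uv)(Y-m_h(u))^2+2\gamma_h(u)(Y-m_h(u))\big\}\Big]}{r_h^2(u)}\,du .$$
By D2 and dominated convergence, $N$ times this expression tends to a limit $V^\circ$ as $h\to0$. Here $V^\circ=V$ if $v=1$, and $V^\circ=V_*$ if $v=w$. Thus
$$\widetilde Q_n=P_nL(\cdot,m_h)-2P_n\ell_h+(V^\circ+o_P(1))/N.\tag{5.8}$$

**Step 3: Kaplan–Meier weights.** Let $p_{ij}$, $j\ne i$, be the normalized weights in $\widetilde m_i$. For all $j$ put $q_{ij}=W_jK_h(X_i-X_j)/(nr_h(X_i))$. Then $\sum_{j\ne i}|p_{ij}-q_{ij}|=|D_i|$ and $q_{ii}\lesssim1/N$. Consequently
$$\widehat m_i-\widetilde m_i=\frac{\sum_{j\ne i}p_{ij}\epsilon_j(Y_j-\widetilde m_i)}{1+\sum_{j\ne i}p_{ij}\epsilon_j}=\sum_jq_{ij}\epsilon_j(Y_j-m_h(X_i))+O(\varepsilon\Delta(X_i)+\varepsilon^2).$$
Up to an error of the same order,
$$L(Z_i,\widehat m_i)-L(Z_i,\widetilde m_i)=-2R_h(Z_i)(\widehat m_i-\widetilde m_i).$$
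We sum over $i$ first. With $b=R_h/r_h$,
$$\frac1n\sum_{i,j}R_h(Z_i)q_{ij}\epsilon_j(Y_j-m_h(X_i))=\frac1n\sum_j\epsilon_j\Big\{\ell_h(Z_j)+W_j\big[Y_j\zeta_b(X_j)-\zeta_{bm_h}(X_j)\big]\Big\}.$$
The terms involving $\zeta$ are $O(\varepsilon P_n(|\zeta_b|+|\zeta_{bm_h}|))$, however the $\epsilon_j$ depend on the data.

The function $\widehat L_i-L(Z_i,\cdot)$ is $O(\varepsilon)$-Lipschitz on $[a,\tau]$. Its value at $\widehat m_i$ can therefore be replaced by its value at $m(X_i)$, with an error controlled by (5.7). Altogether,
$$Q_n-\widetilde Q_n=\Xi_n'-\frac2n\sum_j\epsilon_j\ell_h(Z_j)+O(\varepsilon^2+\varepsilon F),\qquad F\prec h^2+N^{-1/2},$$
where $\Xi_n'$ does not depend on $h$. Since $n^{-1/2}=h^{d/2}N^{-1/2}$, Lemma 1 and (5.1) show that the remainder is $o_P(h^4+1/N)$.

Let $\chi_h=L(\cdot,m_h)-L(\cdot,m)$. Using (5.8), and collecting in $\Xi_n''$ all terms that do not depend on $h$, we obtain
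$$Q_n=\Xi_n''+P_n\chi_h+\frac{V^\circ}N-2\bar P_n(\ell_h-\ell_0)+O(\varepsilon P_n|\ell_h-\ell_0|)+o_P(h^4+1/N).\tag{5.9}$$

**Step 4: linear terms.** The mean $P\chi_h$ is $\mathcal A(h)$ if $v=1$, and $\mathcal A_*(h)$ if $v=w$. By Lemma 2, any family with $|\chi|+|\dot\chi|\lesssim B_h$ satisfies
$$P_n|\chi|\prec h^2,\qquad\bar P_n\chi\prec\sqrt{h^\kappa/n}\le h^{d/2}(h^\kappa+1/N).\tag{5.10}$$
This applies to $\chi_h$.

If $v=w$, then $\gamma_h=r(m-m_h)$ and $\ell_0=0$, so (5.10) also applies to $\ell_h$. Now (5.9) gives the first part of (5.6).

If $v=1$, then $\gamma_h=f(g-m_h)$. Both $(m_h-m)/h$ and $(r_h-rk_h)/h$ are regular, and $u\mapsto\gamma_0(u)(y-m(u))/r(u)$ is Lipschitz. It follows that
$$\ell_h-\ell_0=\ell_0\psi_h+hb'_h$$
with $b'_h$ regular. Also $|1-k_h|+|\dot k_h|\lesssim\theta_h$ on $\mathcal C$, which gives $|\psi_h|+|\dot\psi_h|\lesssim\theta_h$. By Lemma 2,
$$\Gamma_n\prec\sqrt{h/n},\qquad h\bar P_nb'_h\prec hn^{-1/2},\qquad P_n|\ell_h-\ell_0|\prec h .$$
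Since $hn^{-1/2}\le h^{d/2}(h^2+1/N)$, (5.5) follows from (5.9) and (5.1).

**Step 5: the risk.** We have
$$\int r(\widetilde m_h-m)^2=\mathcal A_*(h)+\int re^2+2\int r(m_h-m)S+O(hP\Delta^2).$$
As in Step 2, $\int re^2=(V_*+o_P(1))/N$. The third term equals $-2\bar P_n\ell_h$, with $\ell_h$ taken for $v=w$, and is controlled by (5.10). The last term is $\prec h/N$, because $\Delta^2\le N^{1/2}\Delta^3$. Finally $|\widehat m_h-\widetilde m_h|^2\lesssim\varepsilon^2=o_P(1/N)$. This proves the second part of (5.6). ∎

**Lemma 7.** *For fixed $\eta,\Lambda>0$, the expansions (3.1) hold uniformly on $\{h\ge\eta\}$ and on $\{n^{1/d}h\le\Lambda\}$.*

*Proof.* By Lemma 1 we may use the true weights. For $h\in[\eta,\infty]$, the functions $e^{-|x-u|^2/(2h^2)}$ are bounded below on $\mathcal C^2$ and equicontinuous in $(x,h^{-2})$. The ergodic theorem gives $\widetilde m_h\to m_h$ uniformly in $(x,h)$. Deleting one observation changes $\widetilde m_h$ by $O(1/n)$. A second use of the ergodic theorem, for the equicontinuous family $L(\cdot,m_h)$, settles this range.

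For the second range we combine Leadbetter's (1974) blocking argument with a local law of large numbers in the spirit of Penrose and Yukich (2003).

**Step 1: Poisson limits.** Let $\Pi_{n,x}=\{(n^{1/d}(X_j-x),Y_j,W_j)\}_{j\le n}$. We claim that for distinct interior points $x,x'$, the pair $(\Pi_{n,x},\Pi_{n,x'})$ converges in law to independent copies of $\Pi_x$ and $\Pi_{x'}$.

For nonnegative continuous test functions of compact support, the joint Laplace functional has the form $\mathbb E\prod_j(1-q_j)$. Here $q_j\in[0,1]$ is a function of $Z_j$ that vanishes unless $X_j$ lies in a set of volume $O(1/n)$. By D2 and the continuity of $G$, $n\mathbb Eq_1\to\vartheta$, where $e^{-\vartheta}$ is the Laplace functional of the claimed limit. By D3, $\mathbb E(q_iq_j)\lesssim n^{-2}$ for $i\ne j$.

Split the sample into $k$ nearly equal blocks, and delete the last $\lfloor\sqrt n\rfloor$ indices of each. The deletion changes the expectation by $O(k/\sqrt n)$. Factorizing over the blocks costs $O(k\alpha(\lfloor\sqrt n\rfloor))$. By Bonferroni's inequalities, each factor is $1-\vartheta/k+O(k^{-2})+o(1)$. Letting $n\to\infty$ and then $k\to\infty$ proves the claim.

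**Step 2: local averages.** Let $F(z,\Pi)$ be bounded and depend only on $z$ and the points of $\Pi$ in a ball $\{|u|\le R\}$. Suppose it is continuous wherever the locations have distinct norms, none equal to $R$. Then
$$\frac1n\sum_iF(Z_i,\Pi^{-i}_{n,X_i})\xrightarrow{P}\mathbb EF(Z,\Pi_X),\tag{5.11}$$
where the superscript removes point $i$, and $\Pi_X$ is independent of $Z$ given $X$.

Indeed, the left side is $\int I_n(x)\,dx$, where
$$I_n(x)=\sum_i\mathbf 1\{n^{1/d}(X_i-x)\in[0,1]^d\}\,F(Z_i,\Pi^{-i}_{n,X_i}).$$
By D3, $\mathbb EI_n(x)^2\lesssim1$. By Step 1, $I_n(x)$ and $I_n(x')$ have independent limits in law for distinct interior points. By Mecke's formula, the limit at $x$ has mean $f(x)\,\mathbb E_xF(Z,\Pi_x)$. Truncate $I_n$ at levels $\pm M$, at an $L^1$ cost $O(1/M)$. Dominated convergence shows that the truncated integral has a convergent mean and a vanishing variance. Letting $M\to\infty$ proves (5.11).

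The same computation, without truncation, gives $\int_{\mathcal C}F(x,\Pi_{n,x})\,dx\to\int_{\mathcal C}\mathbb EF(x,\Pi_x)\,dx$ in probability.

**Step 3: uniformity.** Let $\mu(\Pi,\lambda)$ be the kernel ratio at the origin with bandwidth $\lambda=n^{1/d}h$. Let $\mu^R$ be the ratio that uses only points with $|u|\le R$, with value $a$ if none of them is uncensored. At the configurations described in Step 2, $\mu^R$ is jointly continuous in $\Pi$ and $\lambda\in[0,\Lambda]$.

Apply (5.11) to the supremum and the infimum of $L(z,\mu^R(\Pi,\lambda))$ over each interval of a partition of $[0,\Lambda]$. Refining the partition gives convergence uniformly in $\lambda$.

Comparing distant points with an uncensored point in $\{|u|\le R/2\}$ gives
$$\sup_{\lambda\le\Lambda}|\mu-\mu^R|\lesssim\mathbf 1\{\text{no uncensored point in }|u|\le R/2\}+\sum_{|U_k|>R}e^{-3|U_k|^2/(8\Lambda^2)}.$$
By (5.11), the average of the indicator has a limit at most $e^{-cR^d}$, for some $c>0$. By D3, the sum has expectation $O(\int_{|u|>R}e^{-3|u|^2/(8\Lambda^2)}du)$. The same bounds hold for $\Pi_x$. Letting $R\to\infty$ yields
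$$Q_n(h)=\mathbb EL(Z,\mu_X(nh^d))+o_P(1)$$
uniformly on this range. The risk is treated in the same way, with $r(x)(\mu-m(x))^2$ in place of $L$. Since $\mathcal A(h)$ and $\mathcal A_*(h)$ tend to zero here, (3.1) follows. ∎

**Proof of Theorem 1.** Lemma 7 remains true with $\eta=\eta_n\to0$ and $\Lambda^d=t_n\to\infty$, provided these sequences vary slowly enough. Lemma 6 covers the remaining set $H_n$. This proves (3.1), and Lemma 5 gives the two limits.

In the compact square $[0,\infty]^2$, the curves $\{(h,nh^d)\}$ converge in Hausdorff distance to
$$\mathcal K=(\{0\}\times[0,\infty])\cup([0,\infty]\times\{\infty\}).$$
By (3.1) and continuity, $(\hat h,n\hat h^d)$ approaches, in probability, the compact set $\mathcal S$ of minimizers of $\mathcal A(h)+\mathcal V(t)$ on $\mathcal K$. This function vanishes at the corner $(0,\infty)$, and (iii) follows.

By Lemma 5, that corner is the only zero of $\mathcal A_*(h)+\mathcal V_*(t)$. In case (i) it does not belong to $\mathcal S$. Under (P) it is the only point of $\mathcal S$. The last line of (3.1) gives (i) and (ii). ∎

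**Proof of Theorems 2 and 3.** *Localization.* Choose $c_n\to0$, with $c_n\ge1/\log n$, such that the errors in (3.1) are $o_P(c_n)$. Take $\eta_n\ge1/\log n$ and $t_n\le\log n$ varying so slowly that $\mathcal A_*(h)+\mathcal V_*(nh^d)\ge c_n$ outside $H_n$. Under (P), require the same of $\mathcal A(h)+\mathcal V(nh^d)$.

At $h_0=n^{-1/(d+2)}$ both sums are $o(c_n)$. Hence, with probability tending to one, $\mathcal E\ge c_n/2$ outside $H_n$, $\hat h_*\in H_n$, and under (P) also $\hat h\in H_n$. Since $\inf_{H_n}\rho_n\asymp n^{-\kappa/(d+\kappa)}$, (5.6) proves the first two assertions of Theorem 3.

*Rescaling.* Put $\mathbb G_n(s)=h_0^{-2}\Gamma_n(sh_0)$. Uniformly for $sh_0\in H_n$, (5.5) reads
$$h_0^{-2}\big(CV(sh_0)-\Xi_n\big)=As^2+Vs^{-d}+\mathbb G_n(s)+o_P(s^2+s^{-d}).\tag{5.12}$$
The bound on $\Gamma_n$ gives $\mathbb E\sup_{[s/2,s]}|\mathbb G_n|\lesssim s^{1/2}h_0^{(d-1)/2}$. Summing over dyadic intervals, for $M\ge1$,
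$$\mathbb E\sup_{s\notin[1/M,M],\ sh_0\in H_n}\frac{|\mathbb G_n(s)|}{s^2+s^{-d}}\lesssim M^{-3/2}.\tag{5.13}$$

Suppose $A>0$. For large $M$ and $n$, with probability close to one, (5.12) exceeds $AM^2/2$ for all admissible $s>M$. At $s=1$ it is $O_P(1)$. Hence $\hat h\,\mathbf 1_{\{\hat h\in H_n\}}=O_P(h_0)$.

On $H_n$ we have $\mathcal E\ge(1+o_P(1))V_*/N$, and outside $H_n$ we have $\mathcal E\ge c_n/2$ with probability tending to one. Therefore $h_0^2/\mathcal E(\hat h)=O_P(1)$. If $A<0$, this follows from Theorem 1(i). Theorem 3 is proved.

Under the hypotheses of Theorem 2 the same argument excludes small $s$, so $\hat h/h_0$ is tight in $(0,\infty)$. Then (5.6) and $\mathcal A_*(h)=O(h^3)$ give $n\hat h^d\mathcal E(\hat h)\to V_*$. If $d\ge2$, then $\mathbb G_n\to0$ in probability, uniformly on compact sets. So $\hat h/h_0$ converges to the minimizer of $As^2+Vs^{-d}$, as stated.

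*Dimension one.* Here
$$\mathbb G_n(s)=-2n^{-1/3}\sum_i\ell_0(Z_i)\psi_{sh_0}(X_i),\qquad\mathbb E_x\ell_0^2=(g-m)^2(x)\,\sigma^2(x).$$
As $h\to0$, $\psi_h(hu)=\psi_h(1-hu)\to\psi(u)$, and these functions are $O(e^{-u})$ for $hu\le1/2$. By Lemma 2 with $p\asymp h_0$, the covariances at nonzero lags are negligible. Thus
$$\operatorname{Cov}(\mathbb G_n(s),\mathbb G_n(s'))\to\omega^2\int_0^\infty\psi(u/s)\psi(u/s')\,du .$$

For a linear combination of values of $\mathbb G_n$, use blocks of length $\lfloor n^{1/2}\rfloor$ separated by gaps of length $\lfloor n^{1/4}\rfloor$. The omitted terms have variance $O(n^{-1/4})$. Factorizing the characteristic function over the blocks costs $O(n^{1/2}\alpha(\lfloor n^{1/4}\rfloor))=o(1)$. By Lemma 2, the fourth moments of the normalized blocks sum to $O(n^{-1/2})$. Lyapunov's theorem gives Gaussian finite-dimensional limits.

Lemma 2 also bounds $\mathbb E\,\mathbb G_n'(s)^2$ on compact subsets of $(0,\infty)$, which gives tightness. So $\mathbb G_n$ converges in law, locally uniformly, to
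$$\mathbb G(s)=\omega\int_0^\infty\psi(u/s)\,d\mathbb B(u).$$
This process has smooth paths, since $\psi$ and its derivatives decay exponentially. By self-similarity it satisfies (5.13), with the supremum over all $s\notin[1/M,M]$. Hence $As^2+V/s+\mathbb G(s)$ tends to infinity at both ends and attains its minimum.

If $\omega=0$, the minimizer is clearly unique. Suppose $\omega>0$. Since $\psi(0)=\log2-1\ne0$, the variance of $\mathbb G(s)$ is a positive multiple of $s$, so all increments are non-degenerate. A continuous Gaussian process on a σ-compact metric space with non-degenerate increments almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). In both cases the argmin continuous mapping theorem gives the stated limit.

Finally, if $\omega>0$, then $\mathbb G'(s)$ is a non-degenerate Gaussian variable for each $s$, because $\psi$ is not constant. The equation $2As-V/s^2+\mathbb G'(s)=0$ thus has probability zero at each fixed $s$. The limit law therefore has no atoms. ∎
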